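\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{On the Price of Selecting and the Price of Conditioning:\\ a Square-Root Law for Locating a False Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A significant global test says that at least one of $n$ null hypotheses is false, but not where to find it. We ask how small a set can be selected from the same data and declared to contain a false hypothesis, if this must be done whenever the test rejects and at the same level $\alpha\le 1/2$. For independent statistics with known null distributions, we prove that every test admits a randomized selection of $O(\sqrt{n\log(1/\alpha)})$ hypotheses with familywise error control. At $\alpha=0.05$, a set of size $3.03\sqrt n+4$ always suffices. If errors must be controlled conditionally on the selected set, the tests of Fisher, Simes and \v{S}id\'ak admit no selection of fewer than $n$ hypotheses without losing power. However, any test can keep a fraction $1-\delta$ of its power, at every alternative, with a conditionally valid selection of about $\sqrt{n/2}\{\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\delta)}\}$ hypotheses. Both bounds are optimal over all selection rules, including their leading constants when $n\to\infty$ and then $\alpha\to0$. The upper bounds extend to normal statistics with a known nonsingular correlation matrix, with $n$ divided by its smallest eigenvalue. An example shows that no such law holds for conditional inference on individual hypotheses.
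\end{abstract}

\section{Introduction}

Evidence that is spread thinly over many hypotheses can often be detected when no single hypothesis can be rejected. Global tests are designed for this situation, but their conclusion is vague. A researcher who learns that one of 20{,}000 genes is active will want a shorter list for which the same is true. Since that list is chosen from the data, this is a problem of selective inference.

There are two traditions for solving it. The first controls errors unconditionally, for example by closed or hierarchical testing (Meinshausen, 2008; Goeman and Solari, 2011). A procedure is called consonant if a rejected intersection always comes with a rejected individual hypothesis (Gabriel, 1969). Consonance can be enforced, but only by giving up the global rejections that cannot be attributed (Sonnemann and Finner, 1988; Romano et al., 2011). The second tradition controls errors conditionally on what was selected, through data splitting, data carving or randomization (Cox, 1975; Fithian et al., 2014; Lee et al., 2016; Tian and Taylor, 2018). Neufeld et al.\ (2026) review this approach and argue for it.

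Goeman and Solari (2024) proposed to compare such methods as a whole, treating the selection rule as something to be optimized. They separated two restrictions, namely rejecting only what was selected and conditioning on the selection. They showed that neither can increase power, and suggested on the basis of case studies that the two work against each other. This leaves open how much each restriction must cost. The cost of conditioning has been studied for given selection rules, through leftover information, interval length and power (Fithian et al., 2014; Kivaranovic and Leeb, 2021; Sood, 2024). Such results do not say what the best rule can achieve.

In this paper we determine both costs, in the worst case over tests, for the problem of locating a false hypothesis among $n$ independent statistics with known null distributions. Selection is free down to sets of order $\sqrt n$. Every global test, however it was constructed, can name a set of that order each time it rejects, without any change to its rejection region or its level. Below that order, all power against some detectable alternatives is lost. Conditioning is not free, but it is cheap: for sets of size $c\sqrt n$, with $n$ and then $c$ large, it costs a fraction $\exp\{-(2+o(1))c^2\}$ of the power. The procedures are randomized, and the upper bounds hold for every $n$. For comparison, in the example that we use throughout, both data splitting and standard closed testing need sets of order $n$.

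The picture changes if individual hypotheses are to be rejected. There we give an example in which an unconditional procedure has power one, while every conditional procedure that selects $o(n)$ hypotheses has trivial average power.

\section{Selective inference on sets of hypotheses: basics}\label{sec basics}

Let $X=(X_1,\ldots,X_n)$ take values in a product of standard Borel spaces. Write $[n]=\{1,\ldots,n\}$, and $x_{-d}$ for the coordinates of $x$ outside $d\subseteq[n]$. Under the global null hypothesis $X$ has a known distribution $\P_0$, with expectation $\E_0$, that has the same null sets as some product probability measure. The model $M$ consists of all $\P$ with a density with respect to $\P_0$. Hypothesis $H_i$ says that this density has a version that does not depend on $x_i$. By Fubini's theorem, $H_d=\bigcap_{i\in d}H_i$ says that it has a version depending only on $x_{-d}$. Let $T_\P=\{i\colon \P\in H_i\}$.

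In the main case, which we call the \emph{independent case}, $\P_0$ is itself a product measure. For instance, if the $X_i$ are $p$-values and $\P_0$ is uniform on $[0,1]^n$, then $H_i$ says that $X_i$ is uniform and independent of the other $p$-values. Validity in $M$ implies validity in every submodel.

We can allow dependence through a single constant. Let $\Ent(f)=\E_0[f\log f]-\E_0[f]\log\E_0[f]$, and let $\Ent_i(f)$ be the same quantity computed conditionally on $X_{-i}$. We assume that
\begin{equation}\label{eq kappa}
\Ent(f)\le\kappa\sum_{i=1}^n\E_0[\Ent_i(f)]
\end{equation}
for all $f$ bounded away from $0$ and $\infty$. In the independent case (\ref{eq kappa}) holds with $\kappa=1$, by subadditivity of entropy (Boucheron et al., 2013, Chapter 4). Correlated normal statistics are treated in Section \ref{sec normal}.

A \emph{global test} is a function $\varphi$ with values in $[0,1]$ and $\E_0[\varphi]=\alpha$. Throughout, $0<\alpha\le1/2$. A \emph{selective procedure} uses $X$, and possibly independent randomization, to return a set $D\subseteq[n]$ and a decision $\Delta\in\{0,1\}$. If $\Delta=1$ it rejects $H_D$, claiming that $D$ contains a false hypothesis. Its \emph{rejection function} is $\psi(x)=\P(\Delta=1\mid X=x)$. It has \emph{resolution} $k$ if $|D|\le k$ surely. We call it \emph{valid} if
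\begin{equation}\label{eq uncond}
\P(\Delta=1,\ D\subseteq T_\P)\le\alpha\qquad\text{for all }\P\in M.
\end{equation}
This is strong familywise error rate (FWER) control over all intersection hypotheses. We call it \emph{conditionally valid} if
\begin{equation}\label{eq cond}
\P(\Delta=1,\ D=d)\le\alpha\,\P(D=d)\qquad\text{for all $d$ and all }\P\in H_d.
\end{equation}
This is the selective error control of Fithian et al.\ (2014). It implies (\ref{eq uncond}), and it is satisfied by methods that condition on more than $D$. Both properties survive if each $d$ is replaced by a fixed superset, so at resolution $k\le n$ we may assume that $|D|=k$.

We study two numbers. Let $k(\varphi)$ be the smallest resolution $k\ge1$ of a valid procedure with $\psi=\varphi$. Such a procedure can be run so that it rejects exactly when the global test does, and it makes a correct claim with probability at least $\E_\P[\varphi]-\alpha$. Let $k_\delta(\varphi)$ be the smallest resolution $k\geq1$ of a conditionally valid procedure with $\psi\ge(1-\delta)\varphi$ almost everywhere. Equivalently, its rejection probability is at least $1-\delta$ times that of $\varphi$ under every $\P\in M$. Taking $D=[n]$ shows that both numbers are at most $n$.

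We will follow a toy example. Let the $X_i$ be $p$-values, put $Y_i=1$ if $X_i\le1/2$ and $Y_i=-1$ otherwise, and let $Y=\sum_iY_i$. The sign test $\varphi_n$ rejects for $Y>c_n$, and randomizes at $Y=c_n$ to have size $\alpha$. Then $c_n/\sqrt n\to z_\alpha$, where $\Phi(-z_\alpha)=\alpha$ and $\Phi$ is the standard normal distribution function. Let $\Q_\epsilon$ have density $\prod_i(1+\epsilon Y_i)$. For $\epsilon=b/\sqrt n$, the power of the sign test at $\Q_\epsilon$ tends to $\Phi(b-z_\alpha)$.

The usual methods locate this signal poorly. Closed testing with sign tests rejects $H_d$ only if the sign test rejects on $d\cup\{i\colon Y_i=-1\}$. This requires $|d|\ge|\{i\colon Y_i=-1\}|$, which is about $n/2$. With data splitting, we could select $d$ from an entire independent copy of the data, and then test $H_d$ using $X$. The $\chi^2$-divergence of $\Q_\epsilon$ from the member of $H_d$ with density $\prod_{i\notin d}(1+\epsilon Y_i)$ is $(1+\epsilon^2)^{|d|}-1$. The power is therefore at most $\alpha+o(1)$ if $|d|=o(n)$.

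\section{A coupling perspective and first observation}

There is a simple way to turn a global test into a conditional selective procedure. Let $(X^1,X^0)$ be any pair whose marginal densities with respect to $\P_0$ are $\varphi/\alpha$ and $(1-\varphi)/(1-\alpha)$. Perform the global test and call its decision $\Delta$. Put $X^\Delta=X$, and draw the other member of the pair from its conditional distribution. Select $D=\{i\colon X_i^1\ne X_i^0\}$.

\begin{observation}\label{obs coupling}
This procedure is conditionally valid and has rejection function $\varphi$.
\end{observation}

To see this, note that under $\P_0$ the decision $\Delta$ is independent of the pair. Let $\P\in H_d$ have density $q$. On $\{D=d\}$ we have $q(X)=q(X^1)=q(X^0)$, so that
\[
\P(\Delta=1,\ D=d)=\alpha\,\E_0[q(X^1)1_{\{D=d\}}]=\alpha\,\P(D=d).
\]

In words, the data are hidden next to a decoy on which the test decides the other way. This is similar in spirit to knockoffs and masking (Barber and Cand\`es, 2015; Lei and Fithian, 2018). In the independent case, the inequality of Marton (1986) provides a coupling with $\E_0|D|\le\sqrt{2n\log(1/\alpha)}$, which explains why a square root may be expected.

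However, this bounds an average under the global null. A detectable alternative may put all its mass where $D$ is large, and we will see in Proposition \ref{prop fisher} that no coupling can prevent this. To bound $|D|$ for all data we need a different argument.

\section{Attainability conditions}

We first characterize the rejection functions that can be attained at a given resolution, by any selection rule. Let $\mathcal Q_T$ be the set of finite, nonnegative, $\P_0$-integrable functions of $x_{-T}$. Up to scale, these are the densities of the members of $H_T$. Minima and maxima in the next proposition are over sets $d$ of size $k$.

\begin{proposition}\label{prop dual}
Let $1\le k\le n$ and $0\le\psi\le1$.

(a) A valid procedure with resolution $k$ and rejection function $\psi$ exists if and only if, for all families $q_T\in\mathcal Q_T$, $T\subseteq[n]$,
\begin{equation}\label{eq dual uncond}
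\E_0\big[\psi\min_dL_d\big]\le\alpha\,\E_0[L_\emptyset],\qquad\text{where }L_d=\sum_{T\supseteq d}q_T.
\end{equation}

(b) A conditionally valid one exists if and only if, for all families $q_d\in\mathcal Q_d$, $|d|=k$,
\begin{equation}\label{eq dual cond}
(1-\alpha)\,\E_0\big[\psi\min_dq_d\big]\le\alpha\,\E_0\big[(1-\psi)\max_dq_d\big].
\end{equation}
\end{proposition}

\begin{proof}
Describe a procedure by the probabilities $r_d(x)$ of $\{\Delta=1,D=d\}$ and $a_d(x)$ of $\{\Delta=0,D=d\}$, given $X=x$. These are nonnegative, with $\sum_dr_d=\psi$ and $\sum_da_d=1-\psi$. The set $\mathcal R$ of all such $(r,a)$ is convex and weak$^*$ compact in a finite product of copies of $L^\infty(\P_0)$. Values on $\P_0$-null sets are irrelevant in $M$.

Validity means that $\sum_{d\subseteq T}\E_0[r_dq]\le\alpha\E_0[q]$ for all $T$ and all $q\in\mathcal Q_T$. Equivalently, for all families $(q_T)$,
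\[
\sum_d\E_0[r_dL_d]-\alpha\,\E_0[L_\emptyset]\le0.
\]
Conditional validity means that, for all families $(q_d)$,
\[
\sum_d\E_0\big[\{(1-\alpha)r_d-\alpha a_d\}q_d\big]\le0.
\]
By homogeneity we may restrict to the convex set of families whose integrals sum to at most 1. In both displays the left-hand side is affine and weak$^*$ continuous in $(r,a)$, and linear and continuous in the family. By the minimax theorem (Sion, 1958), the minimum over $\mathcal R$ and the supremum over families may be interchanged. For a fixed family, the minimum is attained by assigning all of $\psi(x)$ to a $d$ that minimizes $L_d(x)$ in case (a), or $q_d(x)$ in case (b). In case (b) we also assign all of $1-\psi(x)$ to a $d$ that maximizes $q_d(x)$. This gives (\ref{eq dual uncond}) and (\ref{eq dual cond}).
\end{proof}

Part (b) resembles the condition of Strassen (1965) for the existence of a coupling. Both parts remove the selection rule from the problem. What remains is a question about how fast sets grow when coordinates may be changed.

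Call measurable sets $B_0\subseteq\cdots\subseteq B_k$ an \emph{expanding chain} if every point that differs in at most one coordinate from a point of $B_{j-1}$ belongs to $B_j$. Classical concentration inequalities bound $k$ in terms of $1/\P_0(B_0)$ and $1/\{1-\P_0(B_k)\}$. We need a bound in terms of ratios of probabilities, since we will meet sets of arbitrarily small probability. We obtain it by combining Herbst's argument with the change of measure of Holley and Stroock (1987). Write $\sigma=\sqrt{\kappa n/2}$.

\begin{lemma}\label{lem growth}
If $B_0,\ldots,B_k$ is an expanding chain with $u=\P_0(B_0)>0$ and $v=\P_0(B_k)<1$, then
\[
k-1\le\sigma\Bigg\{\sqrt{\log\frac{3v}{u}}+\sqrt{\log\frac{3(1-u)}{1-v}}\Bigg\}.
\]
\end{lemma}

\begin{proof}
Assume $k\ge2$. Let $h(x)$ be the number of $j\in\{1,\ldots,k-1\}$ with $x\notin B_j$, and let $G=B_k\setminus B_0$. Consider a line, that is, a set obtained by varying one coordinate with the others fixed. By the chain property, any two values of $h$ on a line differ by at most 1. If $h$ is not constant on the line, then the line contains a point of $B_{k-1}$ and a point outside $B_1$, so that it lies entirely in $G$.

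For a variable $h$ with values in an interval of length 1, the entropy of $e^{\lambda h}$ is at most $\lambda^2/8$ times its mean. Indeed, the ratio of the two equals $\int_0^\lambda t\,\mathrm{var}_t(h)\,dt$, where $\mathrm{var}_t(h)\le1/4$ is the variance after tilting by $e^{th}$. Applying this on every line on which $h$ is not constant, (\ref{eq kappa}) gives, for all real $\lambda$,
\begin{equation}\label{eq local}
\Ent(e^{\lambda h})\le\frac{\kappa n\lambda^2}{8}\,\E_0[e^{\lambda h}1_G].
\end{equation}
Since $h=0$ on $B_0$ and $h=k-1$ outside $B_k$, the left-hand side is positive for $\lambda\ne0$. Therefore $\gamma=\P_0(G)=v-u$ is positive.

Let $\nu$ be the measure whose density with respect to $\P_0$ is 1 on $G$, $\min(1,\gamma/u)$ on $B_0$, and $\min\{1,\gamma/(1-v)\}$ outside $B_k$. Its total mass is at most $3\gamma$. Define
\[
\Ent_\nu(f)=\inf_{t>0}\int\{f\log(f/t)-f+t\}\,d\nu,
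\]
which is the usual entropy in the case of a probability measure. The integrand is nonnegative and $\nu\le\P_0$, so $\Ent_\nu\le\Ent$. Since $\nu=\P_0$ on $G$, (\ref{eq local}) implies that
\[
\Ent_\nu(e^{\lambda h})\le\frac{\kappa n\lambda^2}{8}\int e^{\lambda h}\,d\nu.
\]
Both sides are homogeneous in $\nu$, so the same holds for the normalized measure $\bar\nu$.

Let $\mu=\int h\,d\bar\nu$ and $\Lambda(\lambda)=\log\int e^{\lambda(h-\mu)}d\bar\nu$. The last inequality says that $\{\Lambda(\lambda)/\lambda\}'\le\kappa n/8$, whence $\Lambda(\lambda)\le\kappa n\lambda^2/8$. By Chernoff's bound, $\bar\nu(h\le\mu-t)$ and $\bar\nu(h\ge\mu+t)$ are both at most $\exp(-t^2/\sigma^2)$ for $t\geq0$. On the other hand,
\[
\bar\nu(h=0)\ge\frac{\min(u,\gamma)}{3\gamma}\ge\frac{u}{3v},\qquad
\bar\nu(h=k-1)\ge\frac{\min(1-v,\gamma)}{3\gamma}\ge\frac{1-v}{3(1-u)}.
\]
Taking $t=\mu$ in the lower tail and $t=k-1-\mu$ in the upper tail, and adding the resulting bounds on $t$, proves the lemma.
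\end{proof}

\section{The price of selecting}

We can now prove our main result.

\begin{theorem}\label{thm select}
Under (\ref{eq kappa}), for every global test $\varphi$ and every integer $m\ge1$,
\[
k(\varphi)\le\Big(1+\frac1m\Big)\sqrt{\frac{\kappa n}{2}}\Big\{\sqrt{\log(3/\alpha)}+\sqrt{\log(3m+3)}\Big\}+4.
\]
\end{theorem}

\begin{proof}
Let
\[
k_2=1+\Big\lceil\sigma\big\{\sqrt{\log(3/\alpha)}+\sqrt{\log(3m+3)}\big\}\Big\rceil,\qquad k_1=\lceil k_2/m\rceil,\qquad k=k_1+k_2.
\]
Since $k_1\le(k_2+m-1)/m$, this $k$ is at most the stated bound. We may assume that $k\le n$. Fix a family $(q_T)$ as in Proposition \ref{prop dual}(a), and let $g_j=\min_{|d|\le j}L_d$. Since $L_d$ decreases in $d$, the minimum is attained with $|d|=j$. We must show that $\E_0[\varphi g_k]\le\alpha\E_0[g_0]$. We use two properties of the functions $g_j$.

First, suppose that $x$ and $y$ agree outside coordinate $i$, and let $d$ attain $g_j(y)$. The function $L_{d\cup\{i\}}$ does not depend on coordinate $i$, so
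\begin{equation}\label{eq neighbour}
g_{j+1}(x)\le L_{d\cup\{i\}}(x)=L_{d\cup\{i\}}(y)\le L_d(y)=g_j(y).
\end{equation}

Second, fix $x$, let $d$ of size $k$ attain $g_k(x)$, and let $d'$ be a uniformly random subset of $d$ of size $k_1$. We have $L_\emptyset-L_d=\sum_{T\not\supseteq d}q_T$. If $T\not\supseteq d$, then $T\not\supseteq d'$ with probability at least $k_1/k$. Averaging over $d'$ gives $g_0-g_{k_1}\ge(k_1/k)(g_0-g_k)$. Rearranging,
\begin{equation}\label{eq returns}
g_0\ge g_{k_1}+\frac{k_1}{k_2}(g_{k_1}-g_k)\ge g_{k_1}+\frac1m(g_{k_1}-g_k).
\end{equation}

For $t>0$, let $u(t)=\P_0(g_k>t)$ and $v(t)=\P_0(g_{k_1}>t)\ge u(t)$. We claim that
\begin{equation}\label{eq level}
\min(1,u/\alpha)\le v+(v-u)/m.
\end{equation}
If not, then $v<u/\alpha$ and $1-u<(m+1)(1-v)$. In particular $u>0$ and $v<1$. By (\ref{eq neighbour}), the sets $\{g_{k-j}>t\}$, $j=0,\ldots,k_2$, form an expanding chain. Lemma \ref{lem growth} then gives $k_2-1<\sigma\{\sqrt{\log(3/\alpha)}+\sqrt{\log(3m+3)}\}$, contradicting the choice of $k_2$.

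Integrating (\ref{eq level}) over $t$ and using (\ref{eq returns}), we obtain
\[
\E_0[\varphi g_k]\le\int_0^\infty\min\{\alpha,u(t)\}\,dt\le\alpha\,\E_0\Big[g_{k_1}+\frac1m(g_{k_1}-g_k)\Big]\le\alpha\,\E_0[g_0].\qedhere
\]
\end{proof}

In words, every global test can be made consonant at a resolution of order $\sqrt{\kappa n}$. With $\kappa=1$, $\alpha=0.05$ and $m=10$ we find $k(\varphi)\le3.03\sqrt n+4$. Whenever a global test on 20{,}000 independent $p$-values is significant, we may therefore make the same claim about a suitably chosen 432 of them. The test need not be monotone, symmetric or based on a sum, and one selection rule serves for sparse and dense alternatives alike.

It may seem surprising that no $\alpha$ has to be set aside for the selection. Under $\P_0$, however, every rejection is an error whichever set is named, so selection adds no errors. Under any other distribution, the errors can be diverted by including a false hypothesis in $D$ often enough. Theorem \ref{thm select} says that this can be arranged for all distributions at once.

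The theorem can also be used inside other procedures. Suppose that, in the independent case, fixed groups of hypotheses are each tested on their own statistics, at levels that sum to $\alpha$. Applying the theorem to each group shrinks every significant group to about the square root of its size, up to the factor depending on its level. By the union bound the FWER is still at most $\alpha$.

\section{The price of conditioning}

Theorem \ref{thm select} has no exact conditional counterpart, even for the most familiar tests.

\begin{proposition}\label{prop fisher}
Let $\P_0$ be uniform on $[0,1]^n$. If there is a $t>0$ such that $\varphi(x)=1$ whenever $\min_ix_i\le t$, then $k_0(\varphi)=n$.
\end{proposition}

\begin{proof}
Take a conditionally valid procedure with $\psi\ge\varphi$. For $d\ne[n]$, let $\P_d\in H_d$ make the $X_i$ independent, uniform on $[0,1]$ for $i\in d$, and uniform on $[0,t]$ otherwise. Then $\P_d(\Delta=1)=1$, so (\ref{eq cond}) forces $\P_d(D=d)=0$. The uniform distribution on $[0,t]^n$ is absolutely continuous with respect to every $\P_d$. Under this distribution, therefore, $D=[n]$ almost surely.
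\end{proof}

Proposition \ref{prop fisher} covers the tests of Fisher, Simes and \v{S}id\'ak. For the last of these we can select the smallest $p$-value, so that $k(\varphi)=1$ while $k_0(\varphi)=n$. This is an extreme form of the conflict between selecting and conditioning that Goeman and Solari (2024) describe. The next theorem shows that a very small concession in power is enough to bring the resolution back to order $\sqrt n$.

\begin{theorem}\label{thm condition}
Under (\ref{eq kappa}), for every global test $\varphi$ and every $0<\delta<1$,
\[
k_\delta(\varphi)\le\sqrt{\frac{\kappa n}{2}}\Big\{\sqrt{\log(12/\alpha)}+\sqrt{\log(12/\delta)}\Big\}+2.
\]
\end{theorem}

\begin{proof}
Let $A=\sqrt{\log(12/\alpha)}+\sqrt{\log(12/\delta)}$ and $k=1+\lceil\sigma A\rceil$. We may assume that $k\le n$. We verify (\ref{eq dual cond}) for $\psi=(1-\delta)\varphi$. Given a family $(q_d)$, define for $j=0,\ldots,k$
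\[
G_j=\max_{|J|=j}\ \min_{d\supseteq J,\,|d|=k}q_d,
\]
so that $G_0=\min_dq_d$ and $G_k=\max_dq_d$. Suppose that $j<k$, that $x$ and $y$ agree outside coordinate $i$, and that $J$ attains $G_j(x)$. Choose $J'\supseteq J\cup\{i\}$ of size $j+1$. For all $d\supseteq J'$ we have $q_d(y)=q_d(x)\ge G_j(x)$, so $G_{j+1}(y)\ge G_j(x)$. For every $t>0$, the sets $B_j=\{G_j>t\}$ therefore form an expanding chain.

By integration over $t$, it is sufficient to show that $(1-\alpha)\E_0[\psi1_{B_0}]\le\alpha\E_0[(1-\psi)1_{B_k}]$. With $u=\P_0(B_0)$ and $v=\P_0(B_k)$, this follows if
\begin{equation}\label{eq level cond}
(1-\alpha)(1-\delta)\min(u,\alpha)\le\alpha\max\{\delta v,\ v-(1-\delta)\alpha\}.
\end{equation}
Suppose that (\ref{eq level cond}) fails. Then $u>0$, and
\[
\frac vu<\frac1{\alpha\delta},\qquad v<(1-\delta)\{\alpha+(1-\alpha)\min(u/\alpha,1)\}\le1-\delta.
\]
If $u>\alpha/2$, Lemma \ref{lem growth} gives $k-1\le\sigma\{\sqrt{\log(6/\alpha)}+\sqrt{\log(3/\delta)}\}<\sigma A$. If $u\le\alpha/2$, then $v<(1+\alpha)/2\le3/4$, and the lemma gives
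\[
k-1<\sigma\Big\{\sqrt{\log\{12/(\alpha\delta)\}}+\sqrt{\log12}\Big\}\le\sigma A,
\]
where the last step uses concavity of the square root. Both cases contradict the choice of $k$.
\end{proof}

The procedure withholds a random fraction $\delta$ of the rejections of the global test. The withheld cases supply the decoys of Observation \ref{obs coupling} deep inside the rejection region, where there were none. Since $\delta$ enters only through $\sqrt{\log(1/\delta)}$, we can take $\delta=1/n$ and still have a resolution of order $\sqrt{n\log n}$ for fixed $\alpha$ and $\kappa$.

\section{First example: the toy example}\label{sec toy}

The sign test shows that Theorems \ref{thm select} and \ref{thm condition} are sharp. Let $M_0\subset M$ be the finite model in which the $p$-values are independent, and each is uniform on $[0,1]$, on $[0,1/2]$ or on $(1/2,1]$. The lower bounds use error control in $M_0$ only, so they are not due to the size of $M$.

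\begin{theorem}\label{thm lower}
(a) In the toy example, every valid procedure of resolution $k$ satisfies, for $0\le\epsilon<1$,
\begin{equation}\label{eq power}
\Q_\epsilon(\Delta=1)\le\alpha\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^k.
\end{equation}

(b) For fixed $\alpha$ and $0<\delta\le1/2$, the sign tests satisfy
\[
\liminf_{n\to\infty}\frac{k(\varphi_n)}{\sqrt n}\ge\frac{\Phi'(z_\alpha)}{2\alpha},\qquad
\liminf_{n\to\infty}\frac{k_\delta(\varphi_n)}{\sqrt n}\ge\frac{z_\alpha+z_\delta}{2}.
\]
\end{theorem}

\begin{proof}
Make each hypothesis false independently with probability $\epsilon$, and let the $p$-values of the false hypotheses be uniform on $[0,1/2]$. The resulting mixture of members of $M_0$ is $\Q_\epsilon$. Given $(X,D,\Delta)$, the hypotheses are true independently, with probabilities $(1-\epsilon)/(1+\epsilon Y_i)\ge(1-\epsilon)/(1+\epsilon)$. Averaging (\ref{eq uncond}) over the mixture gives (a).

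If $\psi=\varphi_n$, then (\ref{eq power}) is an equality at $\epsilon=0$. Comparing right derivatives there gives $\E_0[\varphi_nY]\le2k\alpha$. By the central limit theorem and uniform integrability, $\E_0[\varphi_nY]/\sqrt n\to\Phi'(z_\alpha)$. This proves the first bound in (b).

For the second, take a conditionally valid procedure of resolution $k$ with $\psi\ge(1-\delta)\varphi_n$. For $|d|\le k$, let $E_d=\{\sum_{i\notin d}Y_i\ge c_n-k\}$, so that
\[
\{Y\ge c_n\}\subseteq E_d\subseteq\{Y\ge c_n-2k\}.
\]
Conditioning $\P_0$ on $(Y_i)_{i\notin d}$ gives a member of $M_0\cap H_d$. Hence (\ref{eq cond}) implies that $\P_0(\Delta=1,D=d,E_d)\le\alpha\P_0(D=d,E_d)$. Summing over $d$,
\[
(1-\delta)\alpha\le\P_0(\Delta=1,\ Y\ge c_n)\le\alpha\,\P_0(Y\ge c_n-2k).
\]
Thus $\delta\ge\P_0(Y<c_n-2k)$, and the bound follows from the central limit theorem.
\end{proof}

By part (a), every valid procedure of resolution $o(\sqrt n)$ has power at most $\alpha+o(1)$ at $\epsilon=b/\sqrt n$. By Theorem \ref{thm select}, a resolution of order $\sqrt n$ recovers the full power of the sign test. At $\alpha=0.05$, the worst-case resolution in the independent case lies asymptotically between $1.03\sqrt n$ and $3.03\sqrt n$.

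The gap between the constants closes for small $\alpha$. Both $z_\alpha$ and $\Phi'(z_\alpha)/\alpha$ are asymptotic to $\sqrt{2\log(1/\alpha)}$. Take $m=\lceil\log(1/\alpha)\rceil$ in Theorem \ref{thm select}, and let $n\to\infty$ and then $\alpha\to0$. Taking maxima over all global tests of $n$ independent $p$-values, we obtain, for any $\delta=\delta(\alpha)\in(0,1/2]$,
\[
\max_\varphi k(\varphi)\sim\sqrt{\frac n2\log\frac1\alpha},\qquad
\max_\varphi k_\delta(\varphi)\sim\sqrt{\frac n2\log\frac1\alpha}+\sqrt{\frac n2\log\frac1\delta}.
\]
The first term is the price of selecting and the second is the price of conditioning.

We can also express the second price in terms of power. Fix $\alpha$ and take $k=\lceil c\sqrt n\rceil$. As $n\to\infty$, the sign test must lose a fraction at least $\Phi(z_\alpha-2c)+o(1)$ of its power at some distribution. Together with Theorem \ref{thm condition}, this shows that the worst-case fraction lost is $\exp\{-(2+o(1))c^2\}$ as $c\to\infty$.

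\section{Second example: correlated normal statistics}\label{sec normal}

Let $\hat\theta\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is a known correlation matrix with smallest eigenvalue $\lambda>0$. This covers standardized least squares estimates in a full-rank linear model with known error variance. Put $X=\Sigma^{-1}\hat\theta$, and let $\P_0$ correspond to $\theta=0$. The density with respect to $\P_0$ is proportional to $\exp(\theta^\mathsf{T}x)$, so $H_i$ is the usual hypothesis $\theta_i=0$.

The next lemma is a known Gaussian entropy inequality of Brascamp--Lieb type (see Barthe et al., 2011). We include the semigroup proof for completeness.

\begin{lemma}\label{lem normal}
In this model (\ref{eq kappa}) holds with $\kappa=1/\lambda$.
\end{lemma}

\begin{proof}
Under $\P_0$, the vector $Z=\Sigma^{1/2}X$ is standard normal, and we view $f$ as a function of $Z$. The columns $\eta_i$ of $\Sigma^{1/2}$ are unit vectors with $\sum_i\eta_i\eta_i^\mathsf{T}=\Sigma$. Conditioning on $X_{-i}$ is the same as conditioning on $\Pi_iZ$, where $\Pi_i=I-\eta_i\eta_i^\mathsf{T}$. Write $\E_i$ for this conditional expectation, and let $f_t(z)=\E_0[f(e^{-t}z+\sqrt{1-e^{-2t}}Z)]$. De Bruijn's identity (Bakry et al., 2014, Chapter 5) states that
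\[
\Ent(f)=\int_0^\infty\E_0\big[\|\nabla f_t\|^2/f_t\big]\,dt.
\]
We have $(\E_if)_t=\E_if_t$ and $\nabla\E_if_t=\E_i[\Pi_i\nabla f_t]$. By the Cauchy--Schwarz inequality, $\|\nabla\E_if_t\|^2/\E_if_t\le\E_i[\|\Pi_i\nabla f_t\|^2/f_t]$. Therefore
\[
\E_0[\Ent_i(f)]=\Ent(f)-\Ent(\E_if)\ge\int_0^\infty\E_0\big[(\eta_i^\mathsf{T}\nabla f_t)^2/f_t\big]\,dt.
\]
The sum of the right-hand side over $i$ is at least $\lambda\,\Ent(f)$.
\end{proof}

Theorems \ref{thm select} and \ref{thm condition} thus apply with $\kappa n=n/\lambda$. For example, a significant $\chi^2$-test of all $n$ regression coefficients at level $0.05$ can always be accompanied by a set of at most $3.03\sqrt{n/\lambda}+4$ coefficients that are declared not all zero.

\section{An explicit procedure}\label{sec shapley}

The proof of Theorem \ref{thm select} does not exhibit the selection rule. In the independent case we can write one down, at the cost of a logarithmic factor. The idea is to divide the evidence of the global test among the hypotheses, and to sample hypotheses in proportion to their share.

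Let $f=\max(\varphi,\alpha/n)$. For $B\subseteq[n]$, let $f_B(x)$ be the result of integrating the coordinates outside $B$ out of $f(x)$, using their null distributions. Apart from the floor $\alpha/n$, this is the conditional rejection probability given $X_B$, familiar from adaptive designs (M\"uller and Sch\"afer, 2004). For an ordering $\tau$ of $[n]$, let $B(\tau,i)$ be the set of predecessors of $i$. Define
\[
s_i(x)=\frac1{n!}\sum_\tau\log\frac{f_{B(\tau,i)\cup\{i\}}(x)}{f_{B(\tau,i)}(x)}.
\]
This is the value of Shapley (1953) for the game $B\mapsto\log f_B(x)$. For a single ordering, such ratios were used by Etesami et al.\ (2020) in an algorithmic proof of concentration of measure. Teneggi et al.\ (2023) give a different connection between Shapley values and testing.

Let $s_i^+=\max(s_i,0)$ and $s^+=\sum_is_i^+$. The procedure draws $\lceil s^+\rceil$ indices independently with probabilities $s_i^+/s^+$, and one further index uniformly from $[n]$. It takes $D$ to be the set of indices drawn, and rejects $H_D$ with probability $\varphi(X)$, independently of the draws.

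\begin{theorem}\label{thm shapley}
In the independent case this procedure is valid, and surely $|D|\le(\pi/2)\sqrt n\log(n/\alpha)+2$. If the $X_i$ are $p$-values and $\varphi$ is nonincreasing in each, it remains valid when the null $p$-values are stochastically larger than uniform, provided they are independent of each other and of the non-null ones.
\end{theorem}

\begin{proof}
Let $T$ index the true hypotheses and $F$ the false ones. If $F=\emptyset$, the error probability is $\E_\P[\varphi]\le\alpha$. Suppose that $F\ne\emptyset$.

For each ordering $\tau$, the product over $i\in T$ of the ratios $f_{B(\tau,i)\cup\{i\}}/f_{B(\tau,i)}$ has expectation at most 1. To see this, condition on $X_F$ and integrate out the coordinates in $T$ from last to first. At each step, the coordinate occurs only in its own ratio, which integrates to 1, or to at most 1 in the monotone case. By the inequality of arithmetic and geometric means, applied over $\tau$,
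\begin{equation}\label{eq evalue}
\E_\P\Big[\exp\sum_{i\in T}s_i\Big]\le1.
\end{equation}
Given $X$, the set $D$ misses $F$ with probability at most $(1-1/n)\exp(-\sum_{i\in F}s_i^+)$. By telescoping, $\varphi\le f=\E_0[f]\exp(\sum_is_i)$, and we have $\E_0[f]\le\alpha(1+1/n)$. Hence
\[
\P(\Delta=1,\ D\subseteq T)\le\alpha(1-1/n)(1+1/n)\,\E_\P\Big[\exp\sum_{i\in T}s_i\Big]\le\alpha.
\]

To bound $|D|$, fix $x$ and let $V(B)=\log f_B(x)$. This takes values in an interval of length $\ell=\log(n/\alpha)$. As in Owen (1972), generate a random ordering from independent uniform arrival times, and let $C_t$ be the set of indices that have arrived by time $t$. Then
\[
s_i=\int_0^1\E[V(C_t\cup\{i\})-V(C_t\setminus\{i\})]\,dt=\int_0^1\frac{\mathrm{cov}\{V(C_t),1_{\{i\in C_t\}}\}}{t(1-t)}\,dt.
\]
Sum this over $J=\{i\colon s_i>0\}$. The variance of $V(C_t)$ is at most $\ell^2/4$, and that of $|C_t\cap J|$ is at most $nt(1-t)$. By the Cauchy--Schwarz inequality,
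\[
s^+\le\frac{\ell\sqrt n}{2}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac\pi2\,\ell\sqrt n.
\]
Finally, $|D|\le\lceil s^+\rceil+1$.
\end{proof}

In the language of Vovk and Wang (2021), (\ref{eq evalue}) says that the global $e$-value $f/\E_0[f]$ factorizes into $n$ terms, and that every subproduct is an $e$-value for its own intersection hypothesis. Validity is retained if we average over a few orderings chosen independently of the data, although our bound on $|D|$ uses the full average.

\section{Third example: selecting individual hypotheses}\label{sec individual}

So far, the selected object was one intersection hypothesis. Now suppose that a procedure selects $S\subseteq[n]$ and rejects the individual hypotheses in some $R\subseteq S$. It controls the false discovery rate (FDR) conditionally if $\E_\P[|R\cap T_\P|/(|R|\vee1)\mid S]\le\alpha$ for all $\P$. This is implied by conditional FWER control. In view of Theorem \ref{thm condition}, one might expect that a set $S$ of order $\sqrt n$ is enough to make a discovery nearly as often as any unconditional procedure. In fact, not even $o(n)$ is enough.

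We return to the toy example. For $y\in\{-1,1\}^n$, let $\P_y\in M_0$ be $\P_0$ conditioned on $(Y_1,\ldots,Y_n)=y$, so that all hypotheses are false. Let $a=\alpha\sqrt n-1$, and let $\mathcal Y_n=\{y\colon|\sum_iy_i|\le a\}$, which is nonempty for large $n$.

\begin{theorem}\label{thm individual}
(a) There is a procedure with unconditional FDR control in $M$ that rejects all $n$ hypotheses almost surely under every $\P_y$, $y\in\mathcal Y_n$. There is also one with unconditional FWER control that rejects one hypothesis almost surely under each of these distributions.

(b) Fix $\alpha$. For any sequence of procedures with conditional FDR control in $M_0$ and $|S|\le k=o(n)$,
\[
\limsup_{n\to\infty}\frac1{|\mathcal Y_n|}\sum_{y\in\mathcal Y_n}\P_y(R\ne\emptyset)\le\alpha.
\]
\end{theorem}

\begin{proof}
For (a), reject nothing if $|Y|>a$. Otherwise reject all hypotheses for FDR control, or one uniformly chosen hypothesis for FWER control. If $t\ge1$ hypotheses are true, both error rates equal $(t/n)\P(|Y|\le a)$. The interval $[-a,a]$ contains at most $\alpha\sqrt n$ possible values of $Y$. Given the non-null $p$-values, each has probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}\le t^{-1/2}$. The error rate is therefore at most $\alpha\sqrt{t/n}\le\alpha$.

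For (b), assume $k\geq1$ and let $\eta=(k/n)^{1/4}$. Work under $\P_0$. Let $J$ contain each index independently with probability $\eta$, independently of $(X,S,R)$. Define
\[
\hat Y=\sum_{i\notin S}Y_i+\frac1\eta\sum_{i\in S\cap J}Y_i,\qquad E=\{|\hat Y|\le a+\eta\sqrt n\}.
\]
Given $(X,S,R)$, the variable $\hat Y$ has mean $Y$ and variance at most $k/\eta$. By Chebyshev's inequality, $\P_0(|\hat Y-Y|>\eta\sqrt n)\le\eta$.

On $\{S=s,J=j\}$, the event $E$ is determined by the $Y_i$ with $i\notin s\setminus j$. Conditioning $\P_0$ on these $Y_i$ gives a member of $M_0$ whose set of true hypotheses is $s\setminus j$. Applying conditional FDR control to it on $\{S=s\}$, and summing over $s$, $j$ and the values of these $Y_i$, we get
\[
\E_0\Big[\frac{|R\setminus J|}{|R|\vee1}\,1_E\Big]\le\alpha\,\P_0(E).
\]
Given $(X,S,R)$, the fraction has mean $(1-\eta)1_{\{R\ne\emptyset\}}$. Together with the Chebyshev bound, this gives
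\[
(1-\eta)\,\P_0(R\ne\emptyset,\ |Y|\le a)-\eta\le\alpha\big\{\P_0(|Y|\le a+2\eta\sqrt n)+\eta\big\}.
\]
Since $\eta\to0$, both $\P_0(|Y|\le a)$ and $\P_0(|Y|\le a+2\eta\sqrt n)$ tend to $2\Phi(\alpha)-1>0$. It follows that $\limsup\P_0(R\ne\emptyset\mid|Y|\le a)\le\alpha$. This conditional probability is the average in the statement.
\end{proof}

The procedures in part (a) are artificial, and we do not recommend them. They show that, for individual hypotheses, no general method can convert unconditional procedures into conditional ones with similar power and selected sets of size $o(n)$.

\section{Discussion}

We have asked what selective inference can achieve when the selection rule is part of the design. For locating a false hypothesis among independent statistics, the worst-case answer has a simple form. Selecting costs nothing at a resolution of order $\sqrt n$, and can cost all power below it. Conditioning adds a loss that falls off as a Gaussian tail in $k/\sqrt n$. The poor resolution of data splitting and of standard closed testing in the toy example is therefore a property of those methods, and is not forced by the error rates they control.

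These results support the position of Goeman and Solari (2024) in part. Conditioning can rule out any selection if no power may be lost (Proposition \ref{prop fisher}), and for individual hypotheses it can remove essentially all power (Theorem \ref{thm individual}). For a selected intersection hypothesis, on the other hand, an analyst who prefers conditional guarantees can have them at little cost.

There are several limitations. The procedures are randomized, and the guarantee concerns one draw of $D$. They do not allow the free choice among sets that the simultaneous bounds of Goeman and Solari (2011) offer. In particular they do not uniformly improve a given closed testing procedure, so there is no conflict with the admissibility results of Goeman et al.\ (2021). The global null distribution must be known, apart from the conservative $p$-values allowed in Theorem \ref{thm shapley}. Finally, Theorems \ref{thm select} and \ref{thm condition} are existence results. We have not found efficient algorithms that attain their bounds, and we have not determined the exact constants for fixed $\alpha$.

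\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics} 43.
\item Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{International Mathematics Research Notices} 2011.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62.
\item Etesami, O., Mahloujifar, S. and Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. \emph{Symposium on Discrete Algorithms}. arXiv:1907.05401.
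\item Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
\item Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. \emph{Annals of Mathematical Statistics} 40.
\item Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Annals of Statistics} 49.
\item Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statistical Science} 26.
\item Goeman, J. J. and Solari, A. (2024). On selection and conditioning in multiple testing and selective inference. \emph{Biometrika} 111. arXiv:2207.13480.
\item Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics} 46.
\item Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{Journal of the American Statistical Association} 116.
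\item Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44.
\item Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{Journal of the Royal Statistical Society B} 80.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory} 32.
\item Meinshausen, N. (2008). Hierarchical testing of variable importance. \emph{Biometrika} 95.
\item M\"uller, H.-H. and Sch\"afer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Statistics in Medicine} 23.
\item Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.
\item Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18.
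\item Romano, J. P., Shaikh, A. and Wolf, M. (2011). Consonance and the closure method in multiple testing. \emph{International Journal of Biostatistics} 7.
\item Shapley, L. S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}. Princeton University Press.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\item Sonnemann, E. and Finner, H. (1988). Vollst\"andigkeitss\"atze f\"ur multiple Testprobleme. In \emph{Multiple Hypothesenpr\"ufung}. Springer.
\item Sood, A. (2024). Selective inference is easier with p-values. arXiv:2411.13764.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.
\item Teneggi, J., Bharti, B., Romano, Y. and Sulam, J. (2023). SHAP-XRT: the Shapley value meets conditional independence testing. arXiv:2207.07038.
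\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Annals of Statistics} 46.
\item Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Annals of Statistics} 49.
\end{list}

\end{document}
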